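# A Quadratic Barrier for Uniform Recovery by Ternary Matching Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many measurements the ternary matching pursuit (TMP) algorithm needs in order to recover every signal in $\{-1,0,1\}^n$ with at most $s$ nonzero entries, where $s\ge2$ and the real $m\times n$ measurement matrix with unit-norm columns may be designed freely. First, we prove a converse to the coherence guarantee of Liu and Li. If the first greedy selection is correct for all these signals, then the column space contains at least $\lfloor n/(3s)\rfloor/(\log s+2)$ unit vectors with mutual coherence $O(1/s)$. It follows that $m\ge cs^2\log n/\log s$ for $n\ge s^4$, and that the optimal number of measurements is $\Theta(s^2)$ for $s^4\le n\le s^\alpha$ with $\alpha$ fixed. Second, we show for all $n\ge2$ that the optimal number is $\min\{n,s^2\log n\}$ up to a factor $O(\log^2s)$. The lower bounds assume nothing about the randomness, coherence or conditioning of the matrix. They also hold for orthogonal matching pursuit when it must recover all real $s$-sparse signals in $s$ iterations. Finally, we observe that $O(s\log(en/s))$ measurements suffice once TMP is allowed to revise its entries.

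**AMS subject classifications:** 94A12

**Key words:** Ternary sparse signal, matching pursuit, mutual coherence, uniform recovery, measurement lower bound, maximum principle.

## 1. Introduction

Sparse recovery concerns the linear model
$$b=Ax+v,\tag{1.1}$$
in which $A\in\mathbb R^{m\times n}$ has unit-norm columns $a_1,\dots,a_n$, the noise satisfies $\|v\|_2\le\epsilon$, and $x$ is $s$-sparse. Throughout this paper, $s$-sparse means that at most $s$ entries are nonzero. Greedy algorithms estimate the support of $x$ by repeatedly selecting the column most correlated with the residual. They include orthogonal matching pursuit (OMP) [15, 16] and, for signals with entries in $\{0,1\}$, binary matching pursuit [17].

Guarantees for these algorithms are usually stated through the mutual coherence
$$\mu=\max_{i\ne j}|\langle a_i,a_j\rangle|$$
or the restricted isometry property (RIP) [5]. The constant $\delta_s$ is the least $\delta$ such that $\big|\|Ax\|_2^2-\|x\|_2^2\big|\le\delta\|x\|_2^2$ for all $s$-sparse $x$.

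For ternary signals, whose entries lie in $\{-1,0,1\}$, Liu and Li [12] introduced ternary matching pursuit (TMP) and a multiple-selection version, TGOMP. TMP gives each selected entry the sign of its correlation and solves no least squares problem. They proved that it recovers all $s$-sparse ternary signals if $\mu<1/(2s-1)$ or $\delta_{s+1}<1/\sqrt{s+1}$. Random matrices meet these conditions when $m$ is of order $s^2\log n$, whereas basis pursuit needs only $O(s\log(en/s))$ measurements [4, 5]. Both conditions are far from necessary, as Example 3.1 shows, and the experiments in [12] indicate that the structure of the matrix has a considerable effect. This raises the question of whether the ternary alphabet, together with a well-designed matrix, can remove the quadratic dependence on $s$.

The negative results known to us are of two kinds. The first kind constructs one bad matrix at or near the boundary of a sufficient condition, as in [12, Theorem 3.2] and [13]. The second kind treats particular random ensembles, by aligning the signal with a column outside its support. Donoho [9] discussed matrices with random columns. For random partial Fourier matrices, Rauhut [14] showed that uniform recovery fails below order $s^2$ measurements for thresholding, and below order $s^{3/2}$ for OMP with $s$ iterations; see also [7]. Neither kind excludes a better design.

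This paper answers the question for all real matrices with unit-norm columns. Let $m^*(n,s)$ be the least $m$ for which some such matrix allows TMP to recover every $s$-sparse ternary signal from noiseless data. We show that any successful matrix contains a large system with coherence $O(1/s)$, formed from linear combinations of disjoint groups of its columns (Theorem 3.1). For $s\ge2$ this gives
$$m^*(n,s)\ge c\,\frac{s^2\log n}{\log s},\qquad n\ge s^4.\tag{1.2}$$
When $n$ is also polynomially bounded in $s$, the matrices of DeVore [8] and the coherence condition of [12] attain (1.2) up to a constant factor. A second argument covers smaller $n$ with logarithmic losses (Theorem 3.3). Only the first greedy selection is used, so the bounds apply equally to OMP with $s$ iterations and to one-step thresholding.

The main difficulty is that a successful matrix can be highly coherent, with columns clustered at many scales, while only coefficients $\pm1$ are available for testing it. We view correct selection as a maximum principle: the potential $A^{\mathrm T}Ax$ attains its largest magnitude on the support of the charge $x$. In classical potential theory, the maximum principle implies that sweeping a charge onto a set does not increase its mass, and this is proved by testing against an equilibrium charge [11]. We borrow that idea and prove a version in which both charges are sparse and ternary (Lemma 3.3).

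Section 2 collects notation and known results. Section 3 presents the lower bounds and a variant of TMP that avoids them. Section 4 concludes the paper, and the two longer proofs are given in the appendices.

## 2. Notations and preliminaries

Logarithms are to base 2, $\|\cdot\|$ is the Euclidean norm, and $c,C$ denote positive absolute constants. The set of signed atoms is $\mathcal A=\{\pm a_1,\dots,\pm a_n\}$. A set $\Sigma\subseteq\mathcal A$ is *admissible* if it contains no pair $\{p,-p\}$. We write
$$\sigma(\Sigma)=\sum_{p\in\Sigma}p,\qquad \pm\Sigma=\Sigma\cup(-\Sigma).$$
If no two columns are parallel, ternary signals $x$ correspond to admissible sets $\Sigma$, with $Ax=\sigma(\Sigma)$ and $\|x\|_0=|\Sigma|$.

For unit vectors $p,q$, put
$$d(p,q)=\sqrt{1-\langle p,q\rangle^2}=\|pp^{\mathrm T}-qq^{\mathrm T}\|_F/\sqrt2 .$$
This is a metric on lines through the origin, and the words distance and diameter refer to it. Since $\|p-q\|^2=2(1-\langle p,q\rangle)$, we have
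$$d(p,q)\le\|p-q\|,\qquad\text{and}\qquad \|p-q\|^2\le2d(p,q)^2\ \text{ if }\langle p,q\rangle\ge0.\tag{2.1}$$

**Definition 2.1.** *The matrix $A$ has the greedy selection property (GSP) of order $s$ if no two of its columns are parallel and every nonzero $s$-sparse ternary signal $x$ satisfies*
$$\max_{i\in\operatorname{supp}(x)}|\langle a_i,Ax\rangle|=\|A^{\mathrm T}Ax\|_\infty .$$

Ties with indices outside the support are allowed. The property is preserved when columns are deleted.

The TMP algorithm is recalled in Algorithm 2.1. Ties may be broken by any fixed rule.

---

**Algorithm 2.1** Ternary Matching Pursuit [12]

**Input:** $b,A,s,\epsilon$. **Output:** $\hat x$.

**Initialization:** $\hat x=0$, $r=b$.

Repeat steps 1–3 at most $s$ times, while $\|r\|>\epsilon$.

1. Among the indices not yet selected, select $j$ maximizing $|\langle a_j,r\rangle|$.
2. Set $\hat x_j=\operatorname{sign}\langle a_j,r\rangle$.
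3. Set $r=b-A\hat x$.

---

**Lemma 2.1** ([12, Corollary 3.1])**.** *If $\mu<1/(2s-1)$ and $\epsilon=0$, then TMP recovers every $s$-sparse ternary signal.*

In [12], $s$ is the exact number of nonzero entries. Lemma 2.1 follows by applying that result to each sparsity up to $s$.

**Lemma 2.2** ([8])**.** *For a prime $q$ and an integer $0<r<q$, there are $q^{r+1}$ unit vectors in $\mathbb R^{q^2}$ with coherence at most $r/q$.*

**Lemma 2.3** ([1])**.** *If $N$ unit vectors in $\mathbb R^m$ have coherence at most $\nu$, where $N^{-1/2}\le\nu<1/4$, then*
$$m\ge\frac{c\log N}{\nu^2\log(1/\nu)}.$$

**Lemma 2.4** ([6])**.** *A set of points in $\mathbb R^m$ satisfying $\langle p-q,r-q\rangle\ge0$ for all its points $p,q,r$ has at most $2^m$ elements.*

The next result is the Gram–Schmidt walk theorem, rescaled from $[-1,1]$ to $[0,1]$. It is a constructive form of a theorem of Banaszczyk [2].

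**Lemma 2.5** ([3])**.** *Let $\|v_k\|\le1$ and $t_k\in[0,1]$ for $k=1,\dots,N$. There is a random vector $\chi\in\{0,1\}^N$ such that, for every unit vector $\theta$ and every $h>0$,*
$$\mathbb P\Big(\Big|\Big\langle\theta,\sum_k(\chi_k-t_k)v_k\Big\rangle\Big|>h\Big)\le2e^{-h^2/20}.$$

We also need an elementary fact about clusters.

**Lemma 2.6.** *Let $R$ be a set of at least $2K$ pairwise nonparallel columns. Let $X\subseteq R$ have the least diameter $D$ among all subsets of size $2K$.*

1. *There is a column $a\in X$, called the centre, such that at least $K$ columns of $X$ lie at distance between $D/2$ and $D$ from $a$.*
2. *Fewer than $2K$ columns of $R$ lie at distance less than $D/2$ from any given unit vector.*

*Proof.* Take two columns of $X$ at distance $D$. Every column of $X$ is at distance at least $D/2$ from one of them, which gives (1). The columns in (2) form a set of diameter less than $D$. □

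## 3. Theoretical analysis of the number of measurements

In this section, we first derive a maximum principle from the GSP. We then prove the lower bounds for large $n$ and for general $n$. The last subsection shows that revising entries removes the barrier.

### 3.1. The greedy selection property

**Lemma 3.1.** *Let $\epsilon=0$. Each of the following statements implies the GSP of order $s$.*

1. *TMP recovers every $s$-sparse ternary signal.*
2. *For every nonzero $s$-sparse ternary signal $x$, selecting the $\|x\|_0$ largest entries of $|A^{\mathrm T}b|$ gives the support of $x$.*
3. *We have $n>s$, and OMP recovers every real signal with exactly $s$ nonzero entries in $s$ iterations.*

*Proof.* In each case, two parallel columns would give two signals of the class with different supports and the same data. So no two columns are parallel. In (1) and (2), an index of largest correlation is selected and never discarded, so it lies in the support.

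In (3), the first selection must be correct for each real signal with exactly $s$ nonzero entries. Suppose that all maximizers of $|A^{\mathrm T}Ax|$ avoid the support of some real $x$ with $1\le\|x\|_0<s$. Take a maximizer $j'$ and another index $j$ outside the support. Give $x_j$ a small nonzero value, with sign opposite to $\langle a_j,Ax\rangle$ if $j$ is also a maximizer. Since $|\langle a_j,a_{j'}\rangle|<1$, the correlation at $j'$ then exceeds, in magnitude, all correlations on the enlarged support. Repeating this until the support has size $s$ gives a contradiction. □

Statement (2) describes one-step thresholding, which is the single iteration of TGOMP studied in [12].

**Example 3.1.** Let $t_1,\dots,t_n$ be distinct real numbers, and let $A$ have the positive definite Gram matrix $\langle a_i,a_j\rangle=e^{-|t_i-t_j|}$. For $x\ne0$, the function
$$F(t)=\sum_ix_ie^{-|t-t_i|}$$
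vanishes at infinity and satisfies $F''=F$ away from the points $t_i$ with $x_i\ne0$. Hence $|F|$ attains its maximum only at such points, and $A$ has the GSP of every order. The $t_i$ can be clustered at arbitrarily many scales, and all inner products can be arbitrarily close to 1. Thus the GSP does not imply that even two columns are incoherent.

**Lemma 3.2.** *Assume that $A$ has the GSP of order $s\ge2$, and let $\Sigma$ be admissible with $|\Sigma|\le s$.*

1. *If $\Sigma\ne\emptyset$, some $p\in\Sigma$ satisfies $\langle p,\sigma(\Sigma)\rangle\ge\langle q,\sigma(\Sigma)\rangle$ for all $q\in\mathcal A$.*
2. *For all $p,q,r\in\mathcal A$,*
$$|\langle p-q,r\rangle|\le\tfrac12\|p-q\|^2.\tag{3.1}$$
3. *Let $a\in\mathcal A\setminus\pm\Sigma$, $P=I-aa^{\mathrm T}$ and $\beta\ge0$. If $\langle p,P\sigma(\Sigma)\rangle\le\beta\,d(p,a)^2$ for all $p\in\Sigma$, then $\langle a,\sigma(\Sigma)\rangle\le2\beta$.*

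*Proof.* Write $\sigma=\sigma(\Sigma)$.

(1) Put $F=\|A^{\mathrm T}\sigma\|_\infty$. By the GSP, some $p\in\Sigma$ has $|\langle p,\sigma\rangle|=F$. Suppose that $\langle p,\sigma\rangle=-F<0$. Then $|\Sigma|\ge2$ and $|\langle p,\sigma-p\rangle|=F+1$. For every $q\in\Sigma\setminus\{p\}$ we have $|\langle q,\sigma-p\rangle|<F+1$, because $q$ and $p$ are not parallel. This contradicts the GSP for $\Sigma\setminus\{p\}$.

(2) If $r=\pm q$, then (3.1) is an equality. Otherwise, part (1) applied to $\{q,r\}$ gives $\langle p,q+r\rangle\le1+\langle q,r\rangle$, that is,
$$\langle p-q,r\rangle\le1-\langle p,q\rangle=\tfrac12\|p-q\|^2.$$
The same holds with $-r$ in place of $r$.

(3) We may assume that $h=\langle a,\sigma\rangle>0$. Take $p$ from part (1) and put $\gamma=\langle p,a\rangle\in(-1,1)$. Then
$$h\le\langle p,\sigma\rangle=\gamma h+\langle p,P\sigma\rangle\le\gamma h+\beta(1-\gamma^2).$$
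Hence $h\le\beta(1+\gamma)\le2\beta$. □

### 3.2. Necessary condition based on the mutual coherence

For $\rho>0$, we call a vector $\psi$ *$\rho$-flat* on a set $\mathcal X\subseteq\mathcal A$ if
$$|\langle\psi,p\rangle|\le2,\qquad|\langle\psi,p-q\rangle|\le2\big(\|p-q\|^2+\rho\big),\qquad p,q\in\mathcal X.$$
By (3.1), every atom is $\rho$-flat on $\mathcal A$. The following lemma is the main step. It shows that a sparse ternary combination can cancel most of the correlation between a multiple of one atom and the other atoms.

**Lemma 3.3.** *Assume that $A$ has the GSP of order $s\ge4$. Let $a\in\mathcal A$, $P=I-aa^{\mathrm T}$, $\rho>0$ and $\lambda=s\rho/48$. Let $\mathcal B=-\mathcal B\subseteq\mathcal A$ satisfy $d(p,a)^2\ge\rho$ for all $p\in\mathcal B$. Then there is an admissible set $\Sigma\subseteq\mathcal B$ with $|\Sigma|\le s/2$ such that*
$$\phi=\lambda a-P\sigma(\Sigma)$$
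*has the following properties.*

1. *The vector $\phi$ is $\rho$-flat on $\mathcal B\setminus\pm\Sigma$, and $|\langle\phi,p\rangle|\le2d(p,a)^2$ on this set.*
2. *If $\psi$ is $\rho$-flat on $\mathcal B\cup\{a,-a\}$, then $|\langle\psi,\phi\rangle|\le98\lambda$.*

The proof is given in Appendix A. We use the lemma to extract an incoherent system from the matrix.

**Theorem 3.1.** *Assume that $A\in\mathbb R^{m\times n}$ has unit-norm columns and the GSP of order $s\ge2$. Then there are*
$$N\ge\frac{\lfloor n/(3s)\rfloor}{\log s+2}$$
*unit vectors $u_1,\dots,u_N\in\mathbb R^m$ such that*
$$|\langle u_k,u_l\rangle|\le\frac{C_0}{s},\qquad k\ne l,\tag{3.2}$$
*where $C_0=4\cdot10^5$. They are linear combinations of pairwise disjoint groups of at most $s$ columns of $A$.*

*Proof.* If $s<768$, the columns themselves satisfy (3.2). Assume that $s\ge768$.

*Construction.* Let $R_1$ be the set of all columns. At step $k$, apply Lemma 2.6 to $R_k$ with $K=s$, obtaining a diameter $D_k\in(0,1]$ and a centre $a^{(k)}$. Put
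$$\rho_k=D_k^2/4,\qquad\lambda_k=s\rho_k/48,\qquad\mathcal B_k=\{p\in\pm R_k:\ d(p,a^{(k)})\ge D_k/2\}.$$
Lemma 3.3 gives a set $\Sigma_k$ and a vector $\phi_k$. Let $R_{k+1}$ consist of the columns in $\mathcal B_k\setminus\pm\Sigma_k$.

By Lemma 2.6(2), each step removes fewer than $2s+s/2$ columns, so at least $\lfloor n/(3s)\rfloor$ steps can be performed. The columns used in $\phi_k$ are removed at step $k$, and there are at most $s/2+1\le s$ of them. Since the sets $R_k$ decrease, we have $D_1\le D_2\le\cdots$.

*Norms.* At least $s$ columns in $\mathcal B_k$ are within distance $D_k$ of $a^{(k)}$, and $|\Sigma_k|\le s/2$. Hence some $p\in\mathcal B_k\setminus\pm\Sigma_k$ satisfies $d(p,a^{(k)})^2\le4\rho_k$ and $\langle p,a^{(k)}\rangle\ge0$. By (2.1), $\|a^{(k)}-p\|^2\le8\rho_k$. Since $\langle\phi_k,a^{(k)}\rangle=\lambda_k$, Lemma 3.3(1) and $s\ge768$ give
$$\langle\phi_k,a^{(k)}-p\rangle\ge\lambda_k-8\rho_k\ge\lambda_k/2.$$
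Therefore
$$\|\phi_k\|\ge\frac{\lambda_k}{6\sqrt{\rho_k}}.\tag{3.3}$$

*Inner products.* Let $k<l$. The vector $\phi_k$ is $\rho_k$-flat, and hence $\rho_l$-flat, on $\pm R_{k+1}\supseteq\pm R_l$. Lemma 3.3(2) at step $l$ gives
$$|\langle\phi_k,\phi_l\rangle|\le98\lambda_l.\tag{3.4}$$
Since every atom $r$ is flat, Lemma 3.3(2) at step $k$ gives $|\langle r,\phi_k\rangle|\le98\lambda_k$. Moreover,
$$\phi_l=\big(\lambda_l+\langle a^{(l)},\sigma(\Sigma_l)\rangle\big)a^{(l)}-\sigma(\Sigma_l)$$
is a combination of atoms whose coefficients have absolute sum at most $\lambda_l+s\le2s$. Thus
$$|\langle\phi_k,\phi_l\rangle|\le2s\cdot98\lambda_k.\tag{3.5}$$
Put $u_k=\phi_k/\|\phi_k\|$ and $C_1=98\cdot36\cdot48$. Combining (3.3)–(3.5), we obtain
$$|\langle u_k,u_l\rangle|\le C_1\min\Big\{\frac{D_l}{sD_k},\ \frac{2D_k}{D_l}\Big\}.\tag{3.6}$$

*Selection of scales.* Classify the steps by the residue of $\lfloor\log D_k\rfloor$ modulo $\lceil\log s\rceil+1$, and keep a largest class. For $k<l$ in this class, either $D_l/D_k\le2$ or $D_l/D_k\ge s$. In both cases (3.6) is at most $2C_1/s\le C_0/s$. □

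**Theorem 3.2.** *Assume that $A\in\mathbb R^{m\times n}$ has unit-norm columns and the GSP of order $s\ge2$. If $n\ge s^4$, then*
$$m\ge c\,\frac{s^2\log n}{\log s}.$$

*Proof.* For $s$ larger than an absolute constant $s_0$, Theorem 3.1 gives $N\ge\sqrt n\ge s^2$, and $\nu=C_0/s$ satisfies $N^{-1/2}\le\nu<1/4$. The claim follows from Lemma 2.3.

For $2\le s\le s_0$, inequality (3.1) gives
$$\langle p-q,r-q\rangle=\langle p-q,r\rangle+\tfrac12\|p-q\|^2\ge0$$
for all columns $p,q,r$. Lemma 2.4 yields $m\ge\log n$, which suffices after decreasing $c$. □

**Corollary 3.1.** *Let $\alpha\ge4$ be an integer. If $s\ge2$ and $s^4\le n\le s^\alpha$, then*
$$cs^2\le m^*(n,s)\le16\alpha^2s^2.$$

*Proof.* The lower bound follows from Lemma 3.1 and Theorem 3.2. For the upper bound, apply Lemma 2.2 with $r=\alpha$ and a prime $q\in[2\alpha s,4\alpha s]$. This gives at least $n$ columns with coherence at most $1/(2s)$, and Lemma 2.1 applies. □

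**Remark 3.1.** Let $m_{\rm coh}(N,\nu)$ be the least dimension containing at least $N$ unit vectors with coherence at most $\nu$. Theorem 3.1 and Lemma 2.1 give
$$m_{\rm coh}\Big(\frac{\lfloor n/(3s)\rfloor}{\log s+2},\frac{C_0}{s}\Big)\le m^*(n,s)\le m_{\rm coh}\Big(n,\frac1{2s}\Big).$$
Designing a matrix for TMP is therefore equivalent to designing an incoherent matrix, up to a constant factor in the coherence and a factor $O(s\log s)$ in the number of columns. Any improvement of Lemma 2.3 transfers to TMP. We have not optimized $C_0$, and the result concerns orders of growth.

### 3.3. Necessary condition for general signal length

Theorem 3.1 spends about $s$ columns on each incoherent vector, so it loses information when $n$ is small. The next theorem uses clusters of only $O(\sqrt{\log s})$ columns.

**Theorem 3.3.** *Assume that $A\in\mathbb R^{m\times n}$ has unit-norm columns and the GSP of order $s\ge2$. Then*
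$$m\ge c\min\Big\{\frac n{\log^2s},\ \frac{s^2}{\log s}\Big\}.$$

The proof is given in Appendix B.

**Corollary 3.2.** *For all $n\ge2$ and $s\ge2$,*
$$\frac{c}{\log^2s}\min\{n,s^2\log n\}\le m^*(n,s)\le C\min\{n,s^2\log n\}.$$

*Proof.* For the lower bound, use Theorem 3.2 if $n\ge s^4$. Otherwise use Theorem 3.3 together with $\log n\le4\log s$.

The identity matrix gives $m^*(n,s)\le n$. For independent uniform entries $\pm1/\sqrt m$, Hoeffding's inequality gives $\mathbb P(\mu>1/(2s))\le n^2e^{-m/(8s^2)}$. This is less than 1 when $m\ge Cs^2\log n$, and Lemma 2.1 applies. □

**Remark 3.2.** By Lemma 3.1, Theorems 3.1–3.3 hold for uniform recovery by one-step thresholding and by OMP with $s$ iterations. They also hold for every normalized matrix that satisfies Tropp's exact recovery condition on all supports $S$ of size $s<n$. This condition requires that $A_S$ have full column rank and that $\max_{j\notin S}\|A_S^\dagger a_j\|_1<1$, and it implies statement (3) of Lemma 3.1 by [15].

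### 3.4. Ternary matching pursuit with revision

The lower bounds rely on the fact that TMP cannot undo a selection. For OMP, it is known that additional iterations give recovery under a constant RIP bound [18]. Local search has a similar guarantee for Gaussian matrices [10]. We record the simple analogue for TMP, which still requires no least squares step.

---

**Algorithm 3.1** Ternary Matching Pursuit with Revision

**Input:** $b,A$. **Output:** $\hat x$.

**Initialization:** $\hat x=0$, $r=b$.

Repeat steps 1–3 while $\|A^{\mathrm T}r\|_\infty>1/2$.

1. Among all indices, select $j$ maximizing $|\langle a_j,r\rangle|$.
2. Add $\operatorname{sign}\langle a_j,r\rangle$ to $\hat x_j$.
3. Set $r=b-A\hat x$.

---

**Theorem 3.4.** *Assume that $A$ has unit-norm columns, $\delta_{4s}\le1/6$ and $\|v\|\le1/16$. Then Algorithm 3.1 recovers every $s$-sparse ternary signal in fewer than $3s$ iterations.*

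*Proof.* During the first $3s$ iterations, $h=x-\hat x$ is a $4s$-sparse integer vector. If $h=0$, the algorithm stops. If $h\ne0$, then $\|h\|^2\ge\|h\|_1$, and so
$$\|A^{\mathrm T}Ah\|_\infty\ge\frac{\|Ah\|^2}{\|h\|_1}\ge\frac56 .$$
Hence $\|A^{\mathrm T}r\|_\infty\ge5/6-1/16>1/2$, and the algorithm continues. The selected signed atom $p$ satisfies $\langle p,Ah\rangle\ge5/6-1/8$, which gives
$$\|Ah-p\|^2\le\|Ah\|^2-\frac5{12}.$$
Initially $\|Ah\|^2\le7s/6<3s\cdot5/12$, so $h$ vanishes in fewer than $3s$ iterations. □

Random matrices with entries $\pm1/\sqrt m$ satisfy the RIP hypothesis with $m=O(s\log(en/s))$ [4].

## 4. Conclusion

We have shown that no real matrix with unit-norm columns allows TMP to recover all ternary signals with at most $s$ nonzero entries from fewer than $cs^2\log n/\log s$ measurements, when $s\ge2$ and $n\ge s^4$. The reason is that every successful matrix contains a large incoherent system. The coherence guarantee of [12] therefore gives the optimal order of measurements for $s^4\le n\le s^\alpha$ with fixed $\alpha$, and it is optimal within $O(\log^2s)$ for all $n\ge2$.

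Our arguments use both signs and all sparsities up to $s$. They do not settle the corresponding questions for binary signals, for ternary signals with exactly $s$ nonzero entries, or for runs of TGOMP in which some selections may be wrong. Removing the logarithmic factors from Theorem 3.3 is also left open.

## Appendix A. Proof of Lemma 3.3

*Proof.* We choose $\Sigma$ by minimizing an energy. We then bound its size by applying the maximum principle to a suitable subset.

**Step 1. Choice of $\Sigma$.** A *cell* is an admissible subset of $\mathcal B$ with one or two elements. Its cost is defined by
$$w(\{p\})=w(p)=d(p,a)^2=\|Pp\|^2,\qquad w(\{p,q\})=\|p+q\|^2+\rho.$$
Every cell $U$ satisfies
$$w(U)\ge\rho,\qquad w(U)\ge\|P\sigma(U)\|^2.\tag{A.1}$$
For $U=\{p,q\}$, inequality (3.1) gives
$$w(q)-w(p)=\langle p-q,a\rangle\langle p+q,a\rangle\le\|p+q\|^2\le w(U).\tag{A.2}$$

A *configuration* is an admissible set $\Sigma\subseteq\mathcal B$ with $|\Sigma|\le s$, together with a partition of $\Sigma$ into cells. The empty configuration is allowed. Let $W$ denote the total cost of the cells. Among the finitely many configurations, choose one minimizing
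$$E=\tfrac12\|P\sigma(\Sigma)\|^2-\lambda\langle a,\sigma(\Sigma)\rangle+\tfrac32W.$$
Put $\phi=\lambda a-P\sigma(\Sigma)$. Adding a vector $z$ to $\sigma(\Sigma)$ changes the sum of the first two terms of $E$ by
$$-\langle\phi,z\rangle+\tfrac12\|Pz\|^2.\tag{A.3}$$

Let $U$ be a cell of the chosen configuration. Deleting $U$ cannot decrease $E$. By (A.1) and (A.3),
$$\langle\phi,\sigma(U)\rangle\ge w(U).\tag{A.4}$$
If $U=\{p,q\}$, we can also replace $U$ by $\{p\}$. This gives
$$\langle\phi,q\rangle+\tfrac12w(q)+\tfrac32\big(w(p)-w(U)\big)\ge0,$$
and hence, by (A.2),
$$\langle\phi,q\rangle+2w(p)\ge w(U).\tag{A.5}$$
The same holds with $p$ and $q$ interchanged. Finally, splitting $U$ into two singletons gives
$$w(p)+w(q)\ge w(U).\tag{A.6}$$

For $p\in\Sigma$, define
$$f(p)=\min\{\langle\phi,p\rangle,\ 2w(p)\},$$
and extend $f$ additively to subsets of $\Sigma$. Every cell of the configuration satisfies $f(U)\ge w(U)$. For a singleton this follows from (A.4). For a pair, the four possible choices in the two minima are covered by (A.4), the two versions of (A.5), and (A.6). Therefore
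$$f(\Sigma)\ge W.\tag{A.7}$$

**Step 2. A test signal.** For $\Gamma\subseteq\Sigma$, let $\partial\Gamma$ be the set of $p\in\Sigma\setminus\Gamma$ that share a cell with an element of $\Gamma$. Choose $\Gamma\subseteq\Sigma$ minimizing
$$E'(\Gamma)=\tfrac12\|P\sigma(\Gamma)\|^2-f(\Gamma)+\tfrac12\sum_{p\in\partial\Gamma}w(p),$$
and put $y=P\sigma(\Gamma)$.

Deleting $p$ from $\Gamma$ increases the last term of $E'$ by at most $w(p)/2$. Minimality gives
$$0\le-\langle y,p\rangle+\tfrac12w(p)+f(p)+\tfrac12w(p).$$
Thus $\langle y,p\rangle\le3w(p)$ for every $p\in\Gamma$. Since $\Gamma$ is admissible and $|\Gamma|\le s$, Lemma 3.2(3) yields
$$\langle a,\sigma(\Gamma)\rangle\le6.\tag{A.8}$$

Adding an element $p\in\partial\Gamma$ to $\Gamma$ decreases the last term of $E'$ by exactly $w(p)/2$. Minimality gives
$$\langle y,p\rangle\ge f(p).$$
Adding a cell $U$ of the configuration that is disjoint from $\Gamma$ leaves the last term unchanged. By (A.1),
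$$\langle y,\sigma(U)\rangle\ge f(U)-\tfrac12w(U).$$
The set $\Sigma\setminus\Gamma$ is the disjoint union of $\partial\Gamma$ and these cells. Summing, and using $\langle y,\sigma(\Gamma)\rangle=\|y\|^2\ge0$, we obtain
$$\langle y,\sigma(\Sigma)\rangle\ge f(\Sigma\setminus\Gamma)-\tfrac12W.\tag{A.9}$$

**Step 3. The total cost.** We have $\lambda a=\phi+P\sigma(\Sigma)$ and $\langle\phi,\sigma(\Gamma)\rangle\ge f(\Gamma)$. By (A.7)–(A.9),
$$6\lambda\ge\lambda\langle a,\sigma(\Gamma)\rangle=\langle\phi,\sigma(\Gamma)\rangle+\langle y,\sigma(\Sigma)\rangle\ge f(\Sigma)-\tfrac12W\ge\tfrac12W.$$
Each cell has at most two elements and cost at least $\rho$. Hence
$$W\le12\lambda,\qquad|\Sigma|\le\frac{2W}\rho\le\frac s2.\tag{A.10}$$

**Step 4. Property (1).** Since $s\ge4$, (A.10) gives $|\Sigma|\le s-2$. Any cell $U\subseteq\mathcal B\setminus\pm\Sigma$ can therefore be added to the configuration, and so can $-U$. Minimality of $E$, together with (A.1) and (A.3), gives
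$$|\langle\phi,\sigma(U)\rangle|\le2w(U).$$
Taking $U=\{p\}$ gives $|\langle\phi,p\rangle|\le2d(p,a)^2\le2$. Taking $U=\{p,-q\}$ gives the second flatness inequality when $q\ne\pm p$. For $q=\pm p$, it follows from the first inequality.

**Step 5. Property (2).** Let $\psi$ be $\rho$-flat on $\mathcal B\cup\{a,-a\}$. We claim that every cell satisfies
$$|\langle\psi,P\sigma(U)\rangle|\le8w(U).\tag{A.11}$$
For $U=\{p\}$, we may assume by symmetry that $\gamma=\langle p,a\rangle\ge0$. Then
$$Pp=(p-a)+(1-\gamma)a,\qquad\|p-a\|^2\le2w(p),\qquad1-\gamma\le w(p).$$
Since $\rho\le w(p)$, flatness gives $|\langle\psi,Pp\rangle|\le6w(p)+2w(p)$.

For $U=\{p,q\}$, flatness and (3.1) give
$$|\langle\psi,P(p+q)\rangle|\le|\langle\psi,p+q\rangle|+|\langle p+q,a\rangle|\,|\langle\psi,a\rangle|\le3w(U).$$
This proves (A.11). Summing over the cells and using (A.10), we conclude that
$$|\langle\psi,\phi\rangle|\le2\lambda+8W\le98\lambda.\qquad\square$$

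## Appendix B. Proof of Theorem 3.3

*Proof.* We may assume that $s$ exceeds a sufficiently large absolute constant, since otherwise $m\ge1$ gives the claim for small $c$. By deleting columns, we may also assume that $n\le s^3$, which does not change the minimum in the statement. Suppose that
$$m<c\min\{n/\log^2s,\ s^2/\log s\}\tag{B.1}$$
for a sufficiently small absolute constant $c$. We construct a signal that contradicts Lemma 3.2(1).

**Step 1. Clusters.** Put $K=\lceil400\sqrt{\log s}\,\rceil$. Repeatedly remove a set of $2K$ columns of least diameter from the remaining columns. This produces $\lfloor n/(2K)\rfloor$ disjoint clusters. Let $D_k$ be the diameter of cluster $k$, and define its scale by $\Delta_k=2^{\lfloor\log D_k\rfloor}$.

By Lemma 2.6(1), cluster $k$ has a centre $a^{(k)}$ and $K$ *partners*. These are signed atoms $p$, taken from distinct columns of the cluster, such that
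$$\langle p,a^{(k)}\rangle\ge0,\qquad\Delta_k/2\le d(p,a^{(k)})\le2\Delta_k.$$
We call the vectors $(a^{(k)}-p)/\Delta_k$ the *differences* of the cluster. By (2.1), their norms are at most 3.

Keep a largest class of clusters according to the residue of $\log\Delta_k$ modulo $\lceil3\log s\rceil$, and let $N$ be its size. Two kept scales are either equal or differ by a factor of at least $s^3$. If $z,z'$ are differences of kept clusters with $\Delta_k<\Delta_l$, then two applications of (3.1) give
$$|\langle z,z'\rangle|\le\frac{9\Delta_k^2}{\Delta_k\Delta_l}\le9s^{-3}.\tag{B.2}$$

Put $\eta=\sqrt{2m/N}$. By (B.1) and $m\ge1$, we have $n\ge2K$, and so $N\ge n/(4K\lceil3\log s\rceil)$. Using (B.1) again, we obtain, for small $c$,
$$K\eta^2\le Cc,\qquad K\sqrt{2m}\le s/4,\qquad m/N\le1/2.\tag{B.3}$$

**Step 2. Representing one cluster by the others.** Choose one difference $z_k$ from each kept cluster so as to maximize the determinant of
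$$Q=I+\sum_kz_kz_k^{\mathrm T}.$$
Since $\sum_kz_k^{\mathrm T}Q^{-1}z_k=m-\operatorname{tr}Q^{-1}\le m$, some cluster, relabelled as 0, satisfies $z_0^{\mathrm T}Q^{-1}z_0\le m/N$. Put $Q_0=Q-z_0z_0^{\mathrm T}$. The Sherman–Morrison formula gives
$$z_0^{\mathrm T}Q_0^{-1}z_0\le\frac{m/N}{1-m/N}\le\eta^2.$$
We have $\det(Q_0+zz^{\mathrm T})=(1+z^{\mathrm T}Q_0^{-1}z)\det Q_0$. By maximality, every difference $z$ of cluster 0 satisfies $z^{\mathrm T}Q_0^{-1}z\le\eta^2$. By convexity, so does the mean $\bar z$ of these $K$ differences.

Set $e=Q_0^{-1}\bar z$ and $y_k=\langle z_k,e\rangle$ for $k\ne0$. Then
$$\bar z=e+\sum_{k\ne0}y_kz_k,\qquad\|e\|^2+\|y\|^2=\bar z^{\mathrm T}Q_0^{-1}\bar z\le\eta^2,\qquad\|y\|_1\le\sqrt{2m}.\tag{B.4}$$

**Step 3. Discarding terms.** Write $a=a^{(0)}$ and $\Delta=\Delta_0$. Let $g=\sum_{\Delta_k\ne\Delta}y_kz_k$ be the contribution of the other scales. Take the inner product of the first identity in (B.4) with $g$. By (B.2) and (B.3),
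$$\|g\|^2\le9s^{-3}(1+\|y\|_1)\|y\|_1+\eta\|g\|\le9/s+\eta\|g\|.$$
Hence $\|g\|\le\eta+3/\sqrt s$.

Among the clusters $k\ne0$ of scale $\Delta$, discard those containing a column at distance less than $\Delta/2$ from $a$. All clusters of this scale were still present when the first of them was removed, and that cluster had diameter at least $\Delta$. By Lemma 2.6(2), fewer than $2K$ clusters are discarded. Their coefficients have absolute sum at most $\sqrt{2K}\,\eta$.

Also discard the clusters with $|y_k|>1/K$. Their coefficients have absolute sum at most $K\|y\|^2\le K\eta^2$.

Let $J$ be the set of remaining clusters $k\ne0$ of scale $\Delta$. For large $s$ and small $c$, (B.3) and (B.4) give
$$\Big\|\bar z-\sum_{k\in J}y_kz_k\Big\|\le2\eta+\frac3{\sqrt s}+3\big(\sqrt{2K}\,\eta+K\eta^2\big)\le\frac1{10}.\tag{B.5}$$

**Step 4. Rounding.** For $k\in J$, write $Ky_k=\varepsilon_kt_k$, where $\varepsilon_k\in\{-1,1\}$ and $t_k\in[0,1]$. Apply Lemma 2.5 to the vectors
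$$v_k=\tfrac14(\varepsilon_kz_k,1)\in\mathbb R^{m+1},$$
which have norm less than 1. For $p\in\mathcal A\setminus\{a\}$, put $\theta_p=(p-a)/\|p-a\|$.

We use the $2n-1$ directions $(\theta_p,0)$ and the last coordinate direction, with $h=K/40$. The total failure probability is at most $4ne^{-K^2/32000}\le4s^{-2}<1$. Hence there is $\chi\in\{0,1\}^J$ such that
$$\Big|\Big\langle\theta_p,\sum_{k\in J}(\chi_k-t_k)\varepsilon_kz_k\Big\rangle\Big|\le\frac K{10}\quad(p\ne a),\qquad\sum_{k\in J}\chi_k\le K\|y\|_1+\frac K{10}.\tag{B.6}$$

**Step 5. The signal.** Write $\Delta z_k=a^{(k)}-p_k$ for $k\in J$. Let $\Sigma$ consist of the $K$ partners of $a$, together with $\varepsilon_ka^{(k)}$ and $-\varepsilon_kp_k$ for every $k$ with $\chi_k=1$. The clusters are disjoint, so $\Sigma$ is admissible. By (B.3), (B.4) and (B.6),
$$1\le|\Sigma|\le K+2\big(s/4+K/10\big)\le s$$
for large $s$. The partners of $a$ sum to $Ka-K\Delta\bar z$, and therefore
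$$\sigma(\Sigma)=Ka-K\Delta\Big(\bar z-\sum_{k\in J}y_kz_k\Big)+\Delta\sum_{k\in J}(\chi_k-t_k)\varepsilon_kz_k.$$
Every $p\in\Sigma$ satisfies $\|p-a\|\ge d(p,a)\ge\Delta/2$, so $\langle\theta_p,a\rangle=-\|p-a\|/2\le-\Delta/4$. By (B.5) and (B.6),
$$\langle\theta_p,\sigma(\Sigma)\rangle\le K\Delta\Big(-\frac14+\frac1{10}+\frac1{10}\Big)<0.$$
Thus $\langle p,\sigma(\Sigma)\rangle<\langle a,\sigma(\Sigma)\rangle$ for every $p\in\Sigma$, contradicting Lemma 3.2(1). □
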